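# Dimension-free reinforcement learning on adversarial sequences of tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in which no task need ever be repeated. Before each episode an adaptive adversary announces a context that changes the dynamics, an initial state, and arbitrary bounded reward functions. The learner is compared with the optimal policy of each individual episode. There are finitely many actions, and the unknown transition densities, as functions of the context, state and action, have bounded norm in a reproducing kernel Hilbert space. For every bounded kernel we construct a polynomial-time algorithm whose regret over $T$ episodes is $O(T^{3/4}\ln^3T)$. The constant is polynomial in the horizon, the number of actions and the norm bound. It involves no dimension, information gain or covering number. The exponent $3/4$ is optimal. For finite action sets this determines, in the worst case over kernels, the growth rate in $T$ asked for in an open problem of Vakili. It also gives dimension-free learning from a single trajectory.

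## 1 Introduction

Regression in a reproducing kernel Hilbert space (RKHS) needs no assumption about dimension. If the kernel and the norm of the target are bounded, the cumulative excess square loss can be kept at $O(\sqrt T)$, even on inputs chosen by an adversary [4, 17].

The situation in reinforcement learning is different. The standard algorithms explore by means of pointwise confidence intervals, and their regret bounds contain the information gain $\gamma_T$ of the kernel [19, 5]. In high dimension $\gamma_T$ can be of order $T$, and the bounds then say nothing; see the survey [12]. Vakili [16] asked whether a norm bound on the transition densities suffices for sublinear regret when the initial states are arbitrary, and what the best rate is. Hu and Simchi-Levi [9] have recently found the minimax rate for Sobolev kernels.

We treat all bounded kernels, in polynomial time, and in a much more demanding protocol, where the adversary also changes the rewards and, through a context, the dynamics. Three familiar tools are then unavailable.

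- Confidence intervals need not shrink, since each new input may be almost orthogonal to all previous ones.
- The model cannot be estimated in total variation, since the densities are not assumed to be smooth in the next state.
- Exploratory policies cannot be learned once and reused, since the task for which they were learned may never return.

Our algorithm builds its exploratory policies afresh in each episode, from forecasts alone. The proof has two parts. First, an on-line forecaster is accurate, on average, along whichever policy is played, even when that policy and the quantities being forecast were computed from its own forecasts. Second, there is a way of computing a policy from *arbitrary* forecasts such that either the forecasts are wrong along that policy, or it covers every other policy. The second part, Theorem 4, is the main new ingredient.

The main results are stated in §2 and proved in §§6–8. In §3 we apply them to a fixed environment, and §4 gives examples. Earlier results and the techniques we borrow are discussed in §5. The algorithm is assembled in §9.

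## 2 Main results

Let $\mathbf X$ (contexts) and $\mathbf S$ (states) be measurable spaces, let $\mathbf A=\{1,\dots,K\}$ (actions), and put $Z=\mathbf X\times\mathbf S\times\mathbf A$. The horizon is $H\ge2$. The transition probabilities $P_1,\dots,P_{H-1}$ from $Z$ to $\mathbf S$ are unknown to Learner. All functions are assumed measurable.

> FOR $t=1,\dots,T$:
> - Reality announces $x_t\in\mathbf X$, $s_{t,1}\in\mathbf S$, and $r_{t,1},\dots,r_{t,H}:\mathbf S\times\mathbf A\to[0,1]$.
> - FOR $h=1,\dots,H$:
>   - Learner chooses $a_{t,h}\in\mathbf A$ and earns $r_{t,h}(s_{t,h},a_{t,h})$.
>   - If $h<H$, Learner observes $s_{t,h+1}\sim P_h(\cdot\mid x_t,s_{t,h},a_{t,h})$.

Reality may know the $P_h$ and everything that happened in earlier episodes. Let $V_t^*$ be the expected total reward of an optimal policy for the task announced in episode $t$. The *regret* is
$$
\mathrm{Reg}_T:=\mathbb E\sum_{t=1}^T\Bigl(V_t^*-\sum_{h=1}^Hr_{t,h}(s_{t,h},a_{t,h})\Bigr).
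$$

### Transition densities in an RKHS

Let $\mathcal F$ be a separable RKHS on $Z$ whose kernel satisfies $k(z,z)\le1$. We write $\phi_z:=k(z,\cdot)$, so that $f(z)=\langle f,\phi_z\rangle$ and $\|\phi_z\|\le1$. Let $\nu$ be a probability measure on $\mathbf S$. Our only assumption on the dynamics is
$$
P_h(du\mid z)=p_h(u\mid z)\,\nu(du),\qquad\int\|p_h(u\mid\cdot)\|_{\mathcal F}^2\,\nu(du)\le B^2.\tag{1}
$$
Thus $p_h$ is an element of $L^2(\nu;\mathcal F)$ of norm at most $B$. Learner knows $B$, can evaluate $k$ and the rewards announced so far, and can sample from $\nu$.

Write $P_hg(z):=\int g(u)P_h(du\mid z)$. For real $g$, the Cauchy–Schwarz inequality gives
$$
\sup_z|P_hg(z)|\le\|P_hg\|_{\mathcal F}\le B\|g\|_{L^2(\nu)}.\tag{2}
$$
Taking $g=1$ shows that $B\ge1$.

### Main theorems

**Theorem 1.** *There is an absolute constant $c$ and, for each $T\ge16$, a strategy for Learner such that, under (1) and against every strategy for Reality,*
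$$
\mathrm{Reg}_T\le c\,H^7K^{54}B^{26}\;T^{3/4}\ln^3T.
$$
*The number of arithmetic operations, kernel and reward evaluations, and samples from $\nu$ that it uses is polynomial in $T,H,K,B$.*

The powers of $H$, $K$ and $B$ have not been optimized, and they are too large for the bound to be of practical use. The power of $T$ cannot be lowered, even if only the initial state changes.

**Theorem 2.** *Let $H=K=2$ and $|\mathbf X|=1$. There are $\mathbf S$, $\nu$, $k$ and fixed rewards with the following property. For every perfect square $T$ and every strategy for Learner, there are a sequence of initial states and a density with $\sup_u\|p_1(u\mid\cdot)\|_{\mathcal F}\le2$ for which $\mathrm{Reg}_T\ge T^{3/4}/32$.*

There are two natural ways of relaxing our assumption. Both make learning impossible in this protocol.

**Theorem 3.** *Let $H=K=B=2$ and $|\mathbf X|=1$. For every $T$, in each of the following cases there are $\mathbf S$ and $k$ for which every strategy for Learner has worst-case regret at least $T/8$:*

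*(a) $\nu$ is known, but (1) is replaced by its consequence (2);*

*(b) (1) holds, but $\nu$ is not disclosed to Learner.*

## 3 Implications for a fixed environment

In Vakili's problem [16] there are no contexts, the rewards are fixed and known, and the initial states are arbitrary. The assumption is that $\|p_h(u\mid\cdot)\|_{\mathcal F}\le B$ for all $u$. As in [9], we read $p_h$ as a density with respect to a given finite measure, which we normalize. Then (1) holds.

**Corollary 1.** *Fix $H,K,B\ge2$. In the setting of [16] with $K$ actions, the minimax regret, maximized over kernels with $k(z,z)\le1$, is $\Omega(T^{3/4})$ and $O(T^{3/4}\ln^3T)$. The upper bound is attained in polynomial time.*

**Proof.** The upper bound is Theorem 1. For the lower bound, use Theorem 2 on the first $\lfloor\sqrt T\rfloor^2$ episodes, adding copies of action 2 and steps with zero reward. ∎

Since Reality may start each episode where the previous one ended, resets are not needed.

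**Corollary 2.** *Consider one uninterrupted trajectory of a process with a known reward $r:\mathbf S\times\mathbf A\to[0,1]$ and a transition probability $P$ satisfying (1). Suppose that $\lambda+v(s)=\max_a(r+Pv)(s,a)$ for all $s$, where $\lambda$ is a constant and $\sup v-\inf v\le\Lambda$. For every $n\ge2$ there is a polynomial-time strategy with*
$$
n\lambda-\mathbb E\sum_{i=1}^nr(s_i,a_i)=O\bigl((K^{54}B^{26}\ln^3n+\Lambda)\,n^{28/29}\bigr).
$$

**Proof.** Cut the trajectory into $T=\lfloor n/H\rfloor$ episodes of length $H=\lceil n^{1/29}\rceil$; we may assume $T\ge16$. The policy that is greedy for $r+Pv$ shows that $V_t^*\ge H\lambda-\Lambda$. Hence the left-hand side is at most $\mathrm{Reg}_T+T\Lambda+H$. Both $T$ and $H^7T^{3/4}$ are $O(n^{28/29})$. ∎

We do not claim that the exponent $28/29$ is optimal.

## 4 Examples

**Latent structure.** Let $p_h(u\mid z)=\sum_{i=1}^mf_i(z)\psi_i(u)$. Here the unknown $f_i\in\mathcal F$ are nonnegative and sum to one, and the $\psi_i$ are unknown probability densities. Then (1) holds with $B=\sum_i\|f_i\|_{\mathcal F}\|\psi_i\|_{L^2(\nu)}$. The $\psi_i$ can be arbitrarily irregular, and $k$ can be a Gaussian, Laplace or normalized neural tangent kernel in any dimension.

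**Linear information gain.** Recall that $\gamma_T$ is the supremum of $\frac12\ln\det(I+G)$ over $T\times T$ Gram matrices $G$. On $\mathbf S=\{-1,1\}^d$ take
$$k((s,a),(s',a'))=\tfrac12\mathbf 1_{a=a'}\bigl(1+\langle s,s'\rangle/d\bigr).$$
If $d\ge T$ is a power of two, the rows of a Hadamard matrix give $\gamma_T\ge\frac T2\ln\frac32$. The bound of Theorem 1 does not depend on $d$.

**The need to explore.** Every process with two states and two actions satisfies (1) with $k(z,z')=\mathbf 1_{z=z'}$, uniform $\nu$ and $B=4$. This includes combination locks, in which random actions find the reward with probability $2^{-H}$. So knowing $\nu$ does not tell Learner how to reach the states that $\nu$ charges. The class also contains $K$-armed bandits, so the dependence on $K$ cannot be removed.

## 5 Some comparisons

The optimistic algorithms of Yang et al. [19] and Chowdhury and Oliveira [5] have regret bounds of order at least $\sqrt{T\gamma_T}$. They improve on Theorem 1 for very smooth kernels in low dimension, and are vacuous in the second example of §4.

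Hu and Simchi-Levi [9] consider Sobolev kernels of smoothness $\alpha$, with state and action dimensions $d_S$ and $d_A$. They show that the minimax exponent of $T$ is
$$
\max\Bigl(\frac{\alpha+d_A}{2\alpha+d_A},\ \frac{\alpha+d_A+3d_S/2}{2\alpha+d_A+2d_S}\Bigr).
$$
The second term tends to $3/4$ as $d_S\to\infty$. They allow adversarial initial states and, unlike us, continuous actions and unknown rewards. However, their dynamics and rewards are the same in all episodes, and their method is specific to Sobolev spaces. It optimizes over a version space of value functions, for which we know no polynomial-time procedure.

Several other results avoid a polynomial dependence on dimension for a single fixed task. Long, Han and E [13] obtain error $n^{-1/4}$ in a general RKHS from a simulator, without exploration. Xie et al. [18] show that coverability makes exploration statistically possible, using global optimism. The closest efficient algorithm is that of Golowich, Moitra and Rohatgi [8] for $\ell_1$-bounded linear models. It needs no reference measure, and its sample size is polylogarithmic, and its time polynomial, in the dimension. It relies on running policies repeatedly in one environment from one initial distribution.

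For changing tasks, the contextual bandit case has the dimension-free rate $T^{3/4}$ [1, 7]. Theorem 2 adapts the lower bound of Abe, Biermann and Long [1]. For longer horizons, the bounds of Levy et al. [11] grow with the number of states. The general reduction of Foster et al. [6] requires estimating the model in Hellinger distance, which (1) does not permit. We know of no earlier sublinear dimension-free bound in the protocol of §2, even with unlimited computation.

Our proof borrows the following ideas.

- Regressing the value of a known function at the next state is value-targeted regression [3].
- Lemma 1 uses the quadratic potential of [4], with a monotone link as in [10]. Letting the features depend on the forecast itself is characteristic of defensive forecasting; see Vovk [17].
- Playing a decision with probability inversely proportional to its estimated loss goes back to [1]. Charging the regret of each round to the estimation error in that round follows [7, 6].
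- Policy covers, and their analysis by truncating trajectories, appear in [2, 8, 14].
- The potential in Lemma 2 is a standard criterion of experimental design; see, e.g., [20].
- Dynamic programming on randomly sampled states is due to Rust [15].

## 6 Proof of Theorem 1

Set
$$
L:=\lfloor\tfrac14\log_2T\rfloor,\quad\epsilon:=2^{-L},\quad M:=\lceil2\cdot10^7K^{13}B^6\rceil,\quad N:=M^2T^3,
$$
so that $T^{-1/4}\le\epsilon<2T^{-1/4}$. In each episode Learner will compute policies $\rho_1,\dots,\rho_L$, draw a *level* $l$ with probability $q_l:=2^{-l}/(1-\epsilon)$, and follow $\rho_l$. Note that $\epsilon\le2^{-l}\le q_l\le2^{1-l}$.

Within an episode we suppress $t$ and the context, and write $z_h=(s_h,a_h)$. The symbol $\mathbb E_\pi$ denotes expectation over a true trajectory of the policy $\pi$ from the announced $s_1$. Policies may be randomized and history-dependent.

### Forecasters

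Let $\mathcal Y$ be the Hilbert space of pairs $y=(y^0,F)$, where $y^0\in\mathbb R$ and $F$ is a self-adjoint Hilbert–Schmidt operator on $\mathcal F$. Norms and inner products of operators are Hilbert–Schmidt. The set
$$
\mathcal C:=\{(y^0,F):\|F\|\le y^0\le1\}
$$
is closed and convex, has diameter at most 2, and satisfies $\|y\|^2\le2y^0$ for $y\in\mathcal C$.

A *forecaster for step $h$* keeps an element $w\in L^2(\nu;\mathcal F)$, initially zero. In each episode, before the level is drawn, it receives one *query* $g:\mathbf S\to\mathcal C$. It draws fresh $u_1,\dots,u_N\sim\nu$, forms
$$
\tilde f(z):=\frac1N\sum_{i=1}^N\langle w(u_i),\phi_z\rangle\,g(u_i),
$$
and gives as its *answer* the function $\hat f$, where $\hat f(z)$ is the projection of $\tilde f(z)$ onto $\mathcal C$. Define
$$
e(z):=\|\hat f(z)-P_hg(z)\|,\qquad\beta(z):=\hat f^0(z)+\epsilon,\qquad D(z):=e(z)^2/\sqrt{\beta(z)}.
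$$
We call $D$ the *discrepancy* of the answer. Its denominator makes errors in small forecasts count for more.

After an episode played at level $l$, the forecaster updates
$$
w(u)\leftarrow w(u)+\frac{\alpha}{\sqrt{q_l\,\beta(z_h)}}\,\bigl\langle g(u),\,g(s_{h+1})-\hat f(z_h)\bigr\rangle\,\phi_{z_h},\qquad\alpha:=\epsilon^2/6.\tag{3}
$$

For a random quantity $X$ defined in each episode, write $\operatorname{av}X:=\frac1T\sum_t\mathbb EX_t$.

**Lemma 1.** *Let the queries and the policies $\rho_l$ be chosen in any way; in particular, the policies may depend on the answers. For every forecaster and every $l$,*
$$
\operatorname{av}\mathbb E_{\rho_l}D(z_h)\le8B^2L\,2^{l/2}\epsilon^2.
$$

**Proof.** Let $f:=P_hg$, which takes values in $\mathcal C$. Let $\bar f(z):=\int\langle w(u),\phi_z\rangle g(u)\,\nu(du)$. For all $z$,
$$
\|\tilde f(z)-\bar f(z)\|\le\zeta:=\Bigl\|\frac1N\sum_iw(u_i)\otimes g(u_i)-\int w\otimes g\,d\nu\Bigr\|.
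$$
The weight $\omega:=(q_l\beta)^{-1/2}$ is at most $1/\epsilon$, so each update has norm at most $2\sqrt2\alpha/\epsilon$. Hence $\|w\|\le\sqrt2T\epsilon/3$ always. Given $w$ and $g$, the mean of $\zeta^2$ is at most $2\|w\|^2/N$. It follows that
$$4\,\mathbb E\zeta/\epsilon\le3T/\sqrt N\le\epsilon^2.$$

Put $y:=g(s_{h+1})$, and evaluate all functions at $z_h$. The update increases $\|w-p_h\|^2$ by at most
$$
-2\alpha\omega\langle f-\bar f,\,y-\hat f\rangle+2\alpha^2\omega^2\|y-\hat f\|^2.\tag{4}
$$
Condition on everything that precedes the draw of $s_{h+1}$. Then $y$ has mean $f$. Since $\hat f$ is a projection onto $\mathcal C$, we have $\langle\hat f-\tilde f,f-\hat f\rangle\ge0$, and so
$$
\langle f-\bar f,\,f-\hat f\rangle\ge e^2-2\zeta.
$$
The conditional mean of $\|y-\hat f\|^2$ is at most $2f^0+e^2\le2\beta+2e+e^2$. Since $\epsilon\le\beta\le2$,
$$
(2\beta+2e+e^2)/\beta\le3+3e^2/\beta^2\le3+3\epsilon^{-3/2}D.
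$$
Averaging also over the level and the trajectory, we bound the mean of (4) by
$$
\sum_{l=1}^L\bigl(-2\alpha\sqrt{q_l}+6\alpha^2\epsilon^{-3/2}\bigr)\,\mathbb E_{\rho_l}D+6\alpha^2L+4\alpha\zeta/\epsilon.
$$
Here $6\alpha\epsilon^{-3/2}=\sqrt\epsilon\le\sqrt{q_l}$. Initially $\|w-p_h\|^2\le B^2$. Summing over the episodes and dividing by $\alpha T$ gives
$$
\sum_l\sqrt{q_l}\,\operatorname{av}\mathbb E_{\rho_l}D\le\frac{6B^2}{\epsilon^2T}+L\epsilon^2+\epsilon^2\le8B^2L\epsilon^2.
$$
It remains to use $q_l\ge2^{-l}$. ∎

### Exploration from forecasts

Fix an episode, and suppose that nonempty sets $A_h(s)\subseteq\mathbf A$ of *allowed* actions are given. A policy is *admissible* if it uses only allowed actions. For a function $f$ of the state and action at step $h$, let
$$f^\vee(s):=\max_{a\in A_h(s)}f(s,a).$$
Ties are always broken by a fixed rule. Put
$$
\Sigma:=\int\frac1K\sum_{a\in\mathbf A}\phi_{(u,a)}\otimes\phi_{(u,a)}\,\nu(du),
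$$
and let $\hat\Sigma$ be the corresponding average over $N$ fresh samples from $\nu$.

The following procedure repeatedly plans to reach a set $G_j$ of inputs whose features are common under $\nu$ but have not yet been accounted for. It forecasts which features the plan would meet, and records them in $\Gamma_{j+1}$. It does not interact with the environment. Each of its at most $H^2M^2$ queries goes to a separate forecaster.

> **EXPLORE**
>
> FOR $h=1,\dots,H$: set $\Gamma_1:=I$, and FOR $j=1,\dots,M^2$:
> 1. Set $U_j:=\Gamma_j^{-1}\hat\Sigma\,\Gamma_j^{-1}$ and $G_j:=\{z:\langle\phi_z,U_j\phi_z\rangle\ge4/M\}$.
> 2. Set $Q_h(z):=\mathbf 1_{G_j}(z)\,(1,\phi_z\otimes\phi_z)\in\mathcal C$.
> 3. FOR $n=h,\dots,1$: let $\pi_n(s)$ maximize $Q_n^0(s,\cdot)$ over $A_n(s)$, and set $V_n(s):=Q_n(s,\pi_n(s))$. If $n>1$, let $Q_{n-1}$ be the answer to the query $V_n$ for step $n-1$.
> 4. Call this policy $\pi^{h,j}$; after step $h$ it takes the smallest allowed action.
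> 5. Set $(v_j,F_j):=V_1(s_1)$, $R_j:=F_j/v_j$ (with $0/0:=0$), and $\Gamma_{j+1}:=\Gamma_j+R_j^2$.
>
> Return the following policy $\rho$. Draw $(h,j,i)$ uniformly, with $1\le h,i\le H$ and $1\le j\le M^2$. Follow $\pi^{h,j}$ before step $i$, and take uniformly random allowed actions from step $i$ on.

Let $\mathcal E$ be the sum of $\mathbb E_\rho D(z_n)$ over all queries of the procedure, $n$ being the step of the query. Define
$$
C:=12KM,\quad C':=KH^2M^2,\quad\gamma:=\frac1{4HM},\quad\xi:=\epsilon+\gamma^{-1/3}(C'\mathcal E)^{2/3}.
$$
The next theorem is deterministic, and holds for arbitrary $\mathcal C$-valued answers.

**Theorem 4.** *Suppose that $\|\hat\Sigma-\Sigma\|\le4/M$. For every admissible policy $\pi$, every step $n$ and every $f:\mathbf S\times\mathbf A\to[0,1]$,*
$$
\mathbb E_\pi f(z_n)\le C\bigl(C'\,\mathbb E_\rho f(z_n)\bigr)^{2/3}+14H^2CL\,\xi.
$$

We prepare its proof with some notation and two lemmas. Each triple $(h,j,i)$ defines a component of $\rho$. Let $\mu_n$ be the *sum* of the laws of $s_n$ under the components with $i\le n$, and write $\mu_n(g):=\int g\,d\mu_n$.

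The components with $i=n$ show that $\mu_n$ is at least the law of $s_n$ under any $\pi^{h,j}$. Each component with $i\le n$ takes every allowed action at step $n$ with probability at least $1/K$. Therefore, for nonnegative $g$ and $f$,
$$
\mu_n\bigl((P_ng)^\vee\bigr)\le K\mu_{n+1}(g),\qquad\mu_n(f^\vee)\le C'\,\mathbb E_\rho f(z_n).\tag{5}
$$

Let $b_n(s):=\gamma^{-1/3}\bigl(\sum D^\vee(s)\bigr)^{2/3}$, where the sum is over the queries for step $n$. By (5),
$$
\epsilon+\mu_n\bigl(b_n^{3/2}\bigr)^{2/3}\le\xi.\tag{6}
$$
If $e>\gamma\beta$, then $D\ge\sqrt\gamma\,e^{3/2}$, that is, $e\le\gamma^{-1/3}D^{2/3}$. So every answer satisfies, for $a\in A_n(s)$,
$$
\|Q_n(s,a)-P_nV_{n+1}(s,a)\|\le\gamma Q_n^0(s,a)+\epsilon+b_n(s).\tag{7}
$$

In the two lemmas we fix $h$ and a nonnegative $f\in\mathcal F$ with $\|f\|\le B$. The index $j$ refers to the loop for this $h$.

**Lemma 2.** *There is $j$ such that $\langle f,\Gamma_jf\rangle\le2B^2$ and $v_j\le2M\mu_h(f^\vee)+4MH\xi$.*

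**Proof.** Fix any $j$ for the moment. Let $\pi:=\pi^{h,j}$, and let $(v_j^\circ,F_j^\circ):=\mathbb E_\pi V_h(s_h)$ be the quantity that $(v_j,F_j)$ forecasts. Put
$$d_j:=\sum_{n<h}\mathbb E_\pi\|(Q_n-P_nV_{n+1})(z_n)\|.$$
Telescoping gives $\|\mathbb E_\pi V_n(s_n)-(v_j,F_j)\|\le d_j$ for all $n\le h$. Jensen's inequality and (6) give $\epsilon+\mathbb E_\pi b_n(s_n)\le\xi$. So (7) implies $d_j\le H\gamma(v_j+d_j)+H\xi$, and hence
$$
\|(v_j,F_j)-(v_j^\circ,F_j^\circ)\|\le d_j\le\frac{v_j}{2M}+2H\xi.\tag{8}
$$

*Case 1: $\|R_jf\|>B/M$ for some $j$.* Take the first such $j$. Then
$$\langle f,\Gamma_jf\rangle=\|f\|^2+\sum_{i<j}\|R_if\|^2\le2B^2.$$
Since $f\ge0$, we have $\|F_j^\circ f\|\le\mathbb E_\pi f(z_h)\le\mu_h(f^\vee)$. Therefore
$$
Bv_j/M\le\|F_jf\|\le\mu_h(f^\vee)+Bd_j.
$$
Together with (8) and $B\ge1$, this gives the bound on $v_j$.

*Case 2: there is no such $j$.* Then $\langle f,\Gamma_jf\rangle\le2B^2$ for every $j$. Since $\|R_j\|\le1$ and $\Gamma_j\succeq I$, the Woodbury identity gives
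$$
\Gamma_j^{-1}-\Gamma_{j+1}^{-1}=\Gamma_j^{-1}R_j(I+R_j\Gamma_j^{-1}R_j)^{-1}R_j\Gamma_j^{-1}\succeq\tfrac12\Gamma_j^{-1}R_j^2\Gamma_j^{-1}.
$$
So the potential $\operatorname{tr}(\hat\Sigma\Gamma_j^{-1})\in[0,1]$ falls by at least $\frac12\operatorname{tr}(U_jR_j^2)$ in round $j$. Choose $j$ with $\operatorname{tr}(U_jR_j^2)\le2/M^2$. As $\|U_j\|\le\operatorname{tr}U_j\le1$, the Cauchy–Schwarz inequality gives $\langle U_j,R_j\rangle\le2/M$. By the definition of $G_j$,
$$
\frac4M(v_j-d_j)\le\frac4Mv_j^\circ\le\langle U_j,F_j^\circ\rangle\le\frac2Mv_j+d_j.
$$
Thus $v_j\le Md_j$, and (8) gives $v_j\le4MH\xi$. ∎

Let $S_j$ be the set of states $s$ such that $(s,a)\in G_j$ for some $a\in A_h(s)$. In round $j$ we then have $V_h^0=\mathbf 1_{S_j}$. Put $\tau:=1/(27K^2)$. The next lemma says that, outside $S_j$, large values of $f$ are rare under $\nu$.

**Lemma 3.** *Suppose that $\|\hat\Sigma-\Sigma\|\le4/M$ and $\langle f,\Gamma_jf\rangle\le2B^2$. Let $E:=\{s\notin S_j:f^\vee(s)>\tau\}$ and $g':=f^\vee\mathbf 1_E$. Then $B\|g'\|_{L^2(\nu)}\le\tau/K^2$.*

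**Proof.** Write $\Gamma$ for $\Gamma_j$ and $\|g'\|$ for the $L^2(\nu)$ norm. For $s\in E$ let $\psi_s:=\phi_{(s,a)}$, where $a$ attains $f^\vee(s)$. Put
$$\Omega:=\int_E\psi_s\otimes\psi_s\,\nu(ds)\preceq K\Sigma.$$
Since $(s,a)\notin G_j$ and $\|\hat\Sigma-\Sigma\|\le4/M$, we have $\langle\psi_s,\Gamma^{-1}\Sigma\Gamma^{-1}\psi_s\rangle\le8/M$. Hence
$$
\|\Gamma^{-1/2}\Omega\Gamma^{-1/2}\|^2=\int_E\langle\psi_s,\Gamma^{-1}\Omega\Gamma^{-1}\psi_s\rangle\,\nu(ds)\le\frac{8K}M\nu(E)\le\frac{8K\|g'\|^2}{M\tau^2}.
$$
On the other hand,
$$\|g'\|^2=\langle f,\Omega f\rangle\le2B^2\|\Gamma^{-1/2}\Omega\Gamma^{-1/2}\|.$$
Together these give $B^2\|g'\|^2\le32KB^6/(M\tau^2)$. This is at most $\tau^2/K^4$, because $M\ge32\cdot27^4K^{13}B^6$. ∎

### Coverage

We now prove Theorem 4. Discard a trajectory as soon as it leaves a state at which the forecasts are poor. That is, for $g\ge0$ define
$$
W_n(g):=\sup_{\pi\text{ admissible}}\mathbb E_\pi\Bigl[g(s_n)\prod_{i<n}\mathbf 1\{b_i(s_i)\le1/(8H)\}\Bigr].
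$$
This functional is monotone, subadditive and positively homogeneous. Also $W_1(g)=g(s_1)$, and
$$
W_{n+1}(g)\le W_n\bigl(\mathbf 1\{b_n\le1/(8H)\}\,(P_ng)^\vee\bigr).\tag{9}
$$
Let $\eta\in[0,1]$ be the smallest number such that $W_n(g)\le C\mu_n(g)^{2/3}+\eta$ for all $n$ and all $g:\mathbf S\to[0,1]$. By homogeneity,
$$
0\le g\le\theta\quad\Longrightarrow\quad W_n(g)\le C\theta^{1/3}\mu_n(g)^{2/3}+\theta\eta.\tag{10}
$$
The factor $\theta^{1/3}$ will absorb the factors $K$ lost in (5). We shall bound $\eta$ by a small quantity plus $\eta/2$.

*Step 1: no policy reaches $S_j$ much more often than forecast.* By Markov's inequality and (6), for $y>0$,
$$
W_n(\mathbf 1\{b_n>y\})\le C\xi/y+\eta.\tag{11}
$$
Integrate over $y\in(0,1/(8H))$, using the trivial bound 1 for $y<\epsilon$. Since $\ln(1/\epsilon)\le L$,
$$
W_n\bigl(\min(b_n,1/(8H))\bigr)\le\epsilon+CL\xi+\eta/(8H).
$$
Now consider round $(h,j)$. By (7) and (9), for $n<h$,
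$$
W_{n+1}(V_{n+1}^0)\le(1+\gamma)W_n(V_n^0)+2\epsilon+CL\xi+\eta/(8H).
$$
Iterating, and using $(1+\gamma)^H\le2$ and $\epsilon\le\xi$, we obtain
$$
W_h(\mathbf 1_{S_j})\le2v_j+4H\xi+2HCL\xi+\eta/4.\tag{12}
$$

*Step 2: the bound on $\eta$.* Let $g:\mathbf S\to[0,1]$. For $n\le2$, (5) and (9) give
$$W_n(g)\le\min(1,K\mu_n(g))\le C\mu_n(g)^{2/3}.$$
So let $n=h+1$ with $h\ge2$, and put $m:=\mu_{h+1}(g)$. If $m>1$, then $W_{h+1}(g)\le Cm^{2/3}$ trivially, so assume $m\le1$.

The function $f:=P_hg$ takes values in $[0,1]$. It has norm at most $B$ by (2), and $\mu_h(f^\vee)\le Km$ by (5). Take $j$ from Lemma 2 and $g'$ from Lemma 3. Pointwise,
$$
f^\vee\le\min(f^\vee,\tau)+g'+\mathbf 1_{S_j}.
$$
We apply $W_h$ to each of the three terms.

For the first, (10) gives
$$
W_h(\min(f^\vee,\tau))\le C\tau^{1/3}(Km)^{2/3}+\tau\eta=\tfrac13Cm^{2/3}+\tau\eta.
$$

For the second we go one more step back. By (2) and Lemma 3, $P_{h-1}g'\le\tau/K^2$ everywhere. By (5), $\mu_{h-1}((P_{h-1}g')^\vee)\le K^2m$. So (9) and (10) give
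$$
W_h(g')\le C(\tau/K^2)^{1/3}(K^2m)^{2/3}+\tau\eta=\tfrac13Cm^{2/3}+\tau\eta.
$$

For the third, (12) and Lemma 2 give
$$
W_h(\mathbf 1_{S_j})\le4MKm+(8M+4+2CL)H\xi+\eta/4\le\tfrac13Cm^{2/3}+3HCL\xi+\eta/4.
$$

Since $2\tau+\frac14\le\frac12$, adding the three bounds yields
$$W_{h+1}(g)\le W_h(f^\vee)\le Cm^{2/3}+3HCL\xi+\eta/2.$$
By the minimality of $\eta$, it follows that $\eta\le6HCL\xi$.

*Step 3: the discarded trajectories.* Let $\pi$ and $f$ be as in Theorem 4. Splitting according to the first $i<n$ with $b_i(s_i)>1/(8H)$, and using (11), we get
$$
\mathbb E_\pi f(z_n)\le W_n(f^\vee)+\sum_{i<n}W_i\bigl(\mathbf 1\{b_i>1/(8H)\}\bigr)\le C\mu_n(f^\vee)^{2/3}+H(8HC\xi+\eta).
$$
The second inequality in (5) and the bound on $\eta$ complete the proof of Theorem 4. ∎

### Proof proper

In each episode Learner first runs value iteration on the rewards divided by $H$. Set $\hat Q_H:=r_H/H$ and, at every step, $\hat V_h(s):=\max_{a\in\mathbf A}\hat Q_h(s,a)$. For $h=H-1,\dots,1$, let $\hat f$ be the answer to the query $(\hat V_{h+1},0)$ for step $h$, and set
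$$
\hat Q_h:=\min\bigl(r_h/H+\hat f^0,\ (H-h+1)/H\bigr).\tag{13}
$$
Define the estimated gaps and the errors by
$$
\Delta_h(s,a):=\hat V_h(s)-\hat Q_h(s,a),\qquad\delta_h:=\hat Q_h-r_h/H-P_h\hat V_{h+1},\qquad\delta_H:=0.
$$
The policy $\rho_l$ is the output of EXPLORE for the sets
$$
A_h(s):=\{a:\Delta_h(s,a)\le2^l\epsilon\}.\tag{14}
$$
At level $L$ all actions are allowed. Let $\mathcal E_l$ and $\xi_l$ be the values of $\mathcal E$ and $\xi$ at level $l$, and let $\sigma_{l,h}:=\mathbb E_{\rho_l}\delta_h(z_h)^2$.

The truncation in (13) can only reduce the error. So $|\delta_h|\le\min(1,e)$, and $\delta_h^2\le2D$. Lemma 1 and $2^l\le1/\epsilon$ now give
$$
\operatorname{av}\sigma_{l,h}\le16B^2L\,2^{l/2}\epsilon^2,\qquad\operatorname{av}\mathcal E_l\le8H^2M^2B^2L\,\epsilon^{3/2}.\tag{15}
$$
By Jensen's inequality,
$$
\operatorname{av}\xi_l=O\bigl(H^3M^3(KB^2L)^{2/3}\epsilon\bigr).\tag{16}
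$$

Telescoping shows that every policy $\pi$ satisfies
$$
\frac1H\,\mathbb E_\pi\sum_hr_h(z_h)=\hat V_1(s_1)-\mathbb E_\pi\sum_h(\Delta_h+\delta_h)(z_h).
$$
Let $\pi^*$ be optimal for the current episode. The conditional expected regret of the episode, divided by $H$, is therefore at most
$$
\sum_lq_l\,\mathbb E_{\rho_l}\sum_h(\Delta_h+|\delta_h|)\;+\;\mathbb E_{\pi^*}\sum_h(|\delta_h|-\Delta_h).\tag{17}
$$
The first term is at most $\sum_{l,h}q_l(2^l\epsilon+\sqrt{\sigma_{l,h}})$. By (15), its average is $O(HBL^{3/2}\epsilon)$.

For the second term, assume that $\|\hat\Sigma-\Sigma\|\le4/M$. By Chebyshev's inequality this fails with probability at most $M^2/(16N)\le1/T$. The exceptional episodes thus add at most $H$ to the regret.

Put $\theta_l:=2^l\epsilon/(2H)$. Given a trajectory, let $\ell$ be the lowest level at which all its actions are allowed. If $\ell>1$, some gap on it exceeds $2^{\ell-1}\epsilon=H\theta_\ell$. If $\ell=1$, then $H\theta_\ell=\epsilon$. In both cases
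$$
\sum_h(|\delta_h|-\Delta_h)\le\epsilon+\sum_h(|\delta_h|-\theta_\ell)_+.
$$
Let $\pi^l$ follow $\pi^*$, except that it replaces an action forbidden at level $l$ by one with zero gap. This policy is admissible at level $l$. Its trajectory can be coupled with that of $\pi^*$ so that they coincide whenever the latter has $\ell=l$. Hence the second term of (17) is at most
$$\epsilon+\sum_{l,h}\mathbb E_{\pi^l}(|\delta_h|-\theta_l)_+.$$

Apply Theorem 4 to the indicator of $\{|\delta_h|>y\}$, whose mean under $\rho_l$ is at most $\sigma_{l,h}/y^2$. Integrating over $y\in(\theta_l,1)$ gives
$$
\mathbb E_{\pi^l}(|\delta_h|-\theta_l)_+\le3C(C'\sigma_{l,h})^{2/3}\theta_l^{-1/3}+14H^2CL\,\xi_l.
$$
By (15) and Jensen's inequality, the average of the first summand is at most
$$3C(16C'B^2L)^{2/3}(2H)^{1/3}\epsilon,$$
since the powers of $2^l$ cancel. With (16), the average of the whole right-hand side is $O(H^5M^4K^{5/3}B^{4/3}L^{5/3}\epsilon)$.

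Sum over the $HL$ pairs $(l,h)$ and multiply by $HT$. This gives
$$
\mathrm{Reg}_T=O\bigl(H^7M^4K^{5/3}B^{4/3}L^{8/3}\,\epsilon T\bigr)=O\bigl(H^7K^{54}B^{26}\,T^{3/4}\ln^3T\bigr).
$$
The running time is verified in §9. ∎

## 7 Proof of Theorem 2

Let $\mathbf S$ consist of the positive integers and two further states $+$ and $-$. Let $\nu$ be uniform on $\{+,-\}$. The only nonzero reward is $r_2(+,\cdot)=1$. Take
$$
k(z,z'):=\tfrac12(1+\mathbf 1_{z=z'}).\tag{18}
$$
A function $c_0+\sum_zc_z\mathbf 1_{\{z\}}$ then has squared norm at most $2(c_0^2+\sum_zc_z^2)$.

Let $T=n^2$ and $\theta:=1/(4\sqrt n)$, and draw independent fair signs $\sigma_1,\dots,\sigma_n$. Put $p_1(\pm\mid i,1):=1\pm\sigma_i\theta$ for $i\le n$, and $p_1(\pm\mid z):=1$ for all other $z$. The density vanishes at the other states. Its squared norm is at most $2(1+n\theta^2)\le4$. Reality presents each initial state $i\le n$ exactly $n$ times.

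At state $i$ the better action is determined by $\sigma_i$, and the other action loses $\theta/2$. Flipping $\sigma_i$ affects at most $n$ observations. So the two laws of the play are at Kullback–Leibler divergence at most
$$n\theta\ln\frac{1+\theta}{1-\theta}\le3n\theta^2=\frac3{16}.$$
By Pinsker's inequality their total variation distance is below $1/2$. Hence, on average over the signs, Learner chooses the worse action with probability at least $1/4$ in each episode. The average regret is at least $T\theta/8=T^{3/4}/32$, and some choice of signs attains at least this value. ∎

## 8 Proof of Theorem 3

In both constructions $r_1=0$, and it suffices to bound the regret on average over a random environment.

(a) Let $\mathbf S=\{1,\dots,T\}\sqcup\{-1,1\}^T$, let $\nu$ be uniform on the cube, and let $k$ be given by (18). For independent fair signs $\sigma_t$, put $p_1(u\mid t,1):=1+\sigma_tu_t$, and $p_1(u\mid z):=1$ for all other $z$. The functions $1,u_1,\dots,u_T$ are orthonormal, so Bessel's inequality gives $\|P_1g\|_{\mathcal F}^2\le2\|g\|_{L^2(\nu)}^2$. Thus (2) holds.

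Episode $t$ starts at state $t$ and has final reward $(1+u_t)/2$. Action 1 earns $(1+\sigma_t)/2$, and action 2 earns $1/2$ on average. As $\sigma_t$ is independent of the past, Learner's expected reward is $1/2$, whereas $\mathbb EV_t^*=3/4$.

(b) Let $\mathbf S=\{*\}\sqcup U_1$ with $|U_1|=8T\cdot4^T$, and let $k(z,z'):=\mathbf 1_{a=a'}$. Draw a uniformly random set $\Omega\subseteq U_1$ of size $2T$. From any state, action 1 leads to a uniform point of $\Omega$, and action 2 leads to $*$. If $\nu$ is the average of these two distributions, then (1) holds with $B=2$. Every episode starts at $*$.

Let $\Omega_t$ be the part of $\Omega$ not visited before episode $t$, so that $|\Omega_t|\ge T$. Reality maintains a set $U_t$, known to Learner, such that given Learner's information $\Omega_t$ is a uniformly random subset of $U_t$ of known size.

In episode $t$ Reality draws a uniformly random set $U'$ of size $\lfloor|U_t|/2\rfloor$ with $\Omega_t\subseteq U'\subseteq U_t$. It then draws a uniformly random $U''\subseteq U_t\setminus U'$ of the same size, and a fair bit $\sigma_t$. The final reward is $\sigma_t$ on $U'$, $1-\sigma_t$ on $U''$, and $1/2$ elsewhere. After the episode Reality discloses $\sigma_t$, which can only help Learner, and takes $U_{t+1}$ to be $U'$ without the point just visited. This preserves the stated property, and $U_1$ is large enough for $T$ such rounds.

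Given Learner's past information, the pair $(U',U'')$ is exchangeable. So the announced reward function is independent of $\sigma_t$, and Learner's expected reward is $1/2$. When $\sigma_t=1$, action 1 has mean reward at least $3/4$. Hence $\mathbb EV_t^*\ge5/8$. ∎

## 9 The algorithm

The strategy constructed in §6 can be summarized as follows.

> **An algorithm achieving Theorem 1**
>
> Create one forecaster for each query made by (13) and by the $L$ calls of EXPLORE.
>
> FOR $t=1,\dots,T$:
> 1. Read the context, the initial state and the rewards, and sample $\hat\Sigma$.
> 2. Compute $\hat Q_H,\dots,\hat Q_1$ by (13).
> 3. For $l=1,\dots,L$, obtain $\rho_l$ from EXPLORE with the action sets (14).
> 4. Draw $l$ with probability $q_l$, and play the episode with $\rho_l$.
> 5. Update every forecaster by (3).

We count arithmetic operations on real numbers, including comparisons and square roots. There are at most $H+LH^2M^2$ queries per episode, each using $N$ samples. Every operator that the algorithm forms is a multiple of $I$ plus an operator on the span of polynomially many vectors $\phi_z$. Products, inverses and inner products therefore reduce to linear algebra with Gram matrices. Projecting $(y^0,F)$ onto $\mathcal C$ amounts to projecting the point $(y^0,\|F\|)$ onto a triangle in the plane and rescaling $F$.

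Each answer is the projection of a function $z\mapsto\sum_{i<t}k(z_{i,h},z)\,Y_i$, where the $z_{i,h}$ are the inputs met at step $h$ of earlier episodes. The coefficients $Y_i\in\mathcal Y$ are computed once and stored. Computing them requires the values of the present and past queries at the $N$ new sample points. Each query is an explicit expression in stored answers, stored operators and announced rewards, so evaluating it does not call any forecaster again. The total cost is polynomial in $T,H,K,B$.
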